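# Pflug's Automatic Learning Rate for SGD with Momentum Converges, but Only Logarithmically

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple automatic learning rate for stochastic gradient descent with momentum is reduced by a fixed factor whenever the running sum of inner products of successive gradients is negative. This test is known to activate too early, which suggests that the iterates freeze at a wrong point. We determine the long-run behavior of the schedule on smooth, strongly convex losses with bounded gradient noise and a small initial rate. With momentum below $1/2$, it converges to the minimizer almost surely. The squared error after $t$ iterations has exact upper envelope $\log\log^* t/\log t$, where $\log^*$ is the iterated logarithm, although it falls to $O((\log t)^2/t)$ infinitely often. Only $\log^* t+O(1)$ of the learning rates used are kept long enough to relax to stationarity. With momentum above $1/2$, the schedule either obeys the same law or keeps one learning rate forever, and we compute the limiting probability of each outcome.

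## I. Introduction

We wish to find the minimizer $\theta_\star$ of an expected loss $f(\theta)=\mathbb E[\ell(\theta,\xi)]$, $\theta\in\mathbb R^p$, from independent samples $\xi_1,\xi_2,\dots$. Stochastic gradient descent with momentum (SGDM) uses the update

$$\theta_n=\theta_{n-1}-\gamma g_n+\beta(\theta_{n-1}-\theta_{n-2}),\qquad g_n=\nabla\ell(\theta_{n-1},\xi_n). \tag{1}$$

At a constant learning rate $\gamma$, the iterates need about $1/\gamma$ steps to reach a stationary phase with squared error of order $\gamma$. Further progress requires a smaller rate.

Chee and Li [1] automate this choice. They lower the momentum, accumulate the products $g_n^\top g_{n-1}$, and multiply $\gamma$ by $\rho\in(0,1)$ when the sum is negative. They then repeat the procedure until $\gamma$ reaches a floor $\gamma_{\min}$. The intended error is of order $\gamma_{\min}$.

**What does this schedule do when it is left running, and what is at stake in lowering the momentum?**

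There is a clear reason to expect failure. For small $\gamma$ the sum resembles a centered random walk, so it usually turns negative within a few checks. The learning rates then decay geometrically and seem to allow only a finite amount of further motion. However, an iterate frozen at $x\ne\theta_\star$ gives the walk a positive drift $\|\nabla f(x)\|^2$. Sooner or later one of the walks escapes upward, and the iterate has time to move again. These rare escapes govern the entire run.

### A. Related work

The inner product statistic is due to Pflug [2]. Chee and Toulis [3] used it to halve the learning rate of SGD, and [1] extended this to momentum.

The closest work is by Pesme, Dieuleveut and Flammarion [4]. They show that an oracle diagnostic gives error $O(1/t)$, and that Pflug's test is a poor substitute. Their negative result concerns one stage of SGD without momentum, on a quadratic with additive symmetric noise, started from the previous stationary law. At times of order $\gamma^{-\alpha}$, $0<\alpha<2$, the statistic is negative with probability tending to $1/2$. This does not decide whether the schedule converges. We know of no earlier convergence rate for the full sequence of stages, with or without momentum. Later work has proposed other diagnostics, such as [5].

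Kesten's rule [6] also reacts to the signs of successive gradients, but its learning rates have a divergent sum by construction. Plakhov and Cruz [7] study a multiplicative rule based on a single product, for which the limit need not be a root. Accumulating the products changes this conclusion.

Stationary identities for momentum methods appear in [8]–[10]. For quadratics, such formulas already imply that the stationary mean of $g_n^\top g_{n-1}$ changes sign near $\beta=1/2$ when $\gamma$ is small. We do not claim this threshold as new.

Our proofs use the shifted iterate from [11] and the use of the loss as a test function, as in [8]. They also use Garsia's proof of the maximal ergodic inequality [12] and the classical exponential martingale method for walks with small drift [13].

### B. Our contributions

Section II defines the schedule. Section III computes the probability that one stage escapes an early activation. Section IV proves almost sure convergence and gives its exact envelope. Section V gives the probability that high momentum stops the schedule. All proofs follow the references.

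## II. The automatic schedule

Fix a checking period $c\ge1$, a burn-in $b\ge1$ and a momentum $\beta\in[0,1)$. A *stage* with initial point $x$ and rate $\gamma$ runs Eq. (1) from $\theta_0=\theta_{-1}=x$. Its first $b$ steps may use any other fixed momenta in $[0,1)$. Its statistic and activation time are

$$S_n=\sum_{i=b+1}^n g_i^\top g_{i-1},\qquad \tau=\min\{n>b:\ c\mid n,\ S_n<0\}.$$

We call the multiples of $c$ greater than $b$ the *checks*.

> **Algorithm 1: SGDM with automatic learning rate [1].**
> Set $x\leftarrow\theta_{\rm init}$ and $\gamma\leftarrow\gamma_{\rm init}$. Repeat:
> 1. Run a stage from $x$ with rate $\gamma$ and fresh samples, until time $\tau$.
> 2. Set $x\leftarrow\theta_\tau$ and $\gamma\leftarrow\rho\gamma$.

The schedule *stalls* if some stage has $\tau=\infty$. Let $\theta^{(t)}$ be the iterate after $t$ steps in total, and let

$$e_t=\|\nabla f(\theta^{(t)})\|^2 .$$

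*Remarks.* In [1] the momentum is lowered once $\|\theta_n-\theta_{n-1}\|^2$ is below a fixed threshold. For small rates this happens at the first opportunity. Algorithm 1 is then the procedure of [1], with $\beta$ the *final* momentum. The case of zero momentum and $\rho=1/2$ is the halving rule of [3], applied to SGD.

Write $\varepsilon(\theta,\xi)=\nabla\ell(\theta,\xi)-\nabla f(\theta)$ for the noise, which has mean zero.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is Lipschitz.

**Assumption 2.** For all $\theta,\xi$ we have $\|\varepsilon(\theta,\xi)\|\le\sigma$, and $\varepsilon(\cdot,\xi)$ is $L$-Lipschitz.

**Assumption 3.** The covariance $\Sigma$ of $\varepsilon(\theta_\star,\xi)$ is not zero.

*Remarks.* These assumptions hold throughout. They cover ridge-regularized logistic regression with bounded features and nonzero noise at the optimum, for streaming data or for finite data sampled with replacement. By Assumption 1, $e_t$ is within constant factors of $\|\theta^{(t)}-\theta_\star\|^2$. Lemma 5 shows that for small $\gamma_{\rm init}$ all stages start in a fixed compact set $\mathcal K$.

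Our constants involve the walk that the diagnostic would see at $\theta_\star$. Set

$$\varepsilon_n^\star=\varepsilon(\theta_\star,\xi_n),\qquad S_n^\star=\sum_{i=b+1}^n\varepsilon_i^{\star\top}\varepsilon_{i-1}^\star,\qquad v=\operatorname{tr}(\Sigma^2),\qquad h=\operatorname{tr}(\nabla^2f(\theta_\star)\Sigma).$$

Let $\tau_+$ be the first check with $S^\star_n<0$, and $\tau_-$ the first check with $S_n^\star\le0$. Both are almost surely finite by Lemma 6. Define

$$\kappa_\pm=\frac2v\,\mathbb E|S^\star_{\tau_\pm}|.$$

Then $0<\kappa_-\le\kappa_+<\infty$. Positivity holds because, at the first check, $S^\star$ has mean zero and positive variance. The two constants agree if $S^\star$ almost surely avoids zero at checks, for example if the noise has a density.

Below, $C$ and $a$ are positive constants that may change from line to line. They may depend on the problem, on $\theta_{\rm init}$ and on the fixed parameters of the algorithm. They do not depend on the learning rate or on $x\in\mathcal K$.

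## III. The difficulty with small learning rates

Call a stage *short* if $\tau\le\gamma^{-1/2}$ and *long* if $\tau>\gamma^{-3/2}$. A short stage moves the iterate by $O(\gamma^{1/2})$. A long stage runs well past the relaxation time $1/\gamma$.

Write $r=\|\nabla f(x)\|$. Call the stage *cold* if $r\ge\gamma^{1/20}$, and *very cold* if $r\ge2\gamma^{1/20}$.

**Theorem 1.** *Consider a cold stage with $x\in\mathcal K$ and $\gamma$ small enough. Let $\pi=\mathbb P(\tau>\gamma^{-1/2})$.*

*(a) The stage is neither short nor long with probability at most $C\gamma$.*

*(b) We have $\pi\ge ar^2$.*

*(c) As $r\to0$, uniformly over cold stages, $\kappa_--o(1)\le\pi/r^2\le\kappa_++o(1)$.* $\square$

*Remarks.* The escape probability does not vanish with $\gamma$, which is why the schedule cannot freeze at a wrong point. However, it is only of order $r^2$. About $r^{-2}$ stages fail before one escapes, and each failure costs a factor $\rho$ in the learning rate.

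## IV. Convergence of the schedule

Let $\log^*t$ be the number of times the natural logarithm must be applied to $t$ to obtain a value at most $1$.

**Theorem 2.** *Let $\beta\ne1/2$ and let $\gamma_{\rm init}$ be small enough. The following hold almost surely on the event that the schedule does not stall. This event has probability one if $\beta<1/2$.*

*(a) The iterates converge to $\theta_\star$, and*

$$\frac{\log(1/\rho)}{\kappa_+}\ \le\ \limsup_{t\to\infty}\frac{e_t\,\log t}{\log\log^*t}\ \le\ \frac{\log(1/\rho)}{\kappa_-}. \tag{2}$$

*(b) For infinitely many $t$, we have $e_t\le C(\log t)^2/t$.*

*(c) There are times $t_i\to\infty$, along which the upper limit in Eq. (2) is unchanged, such that*

$$\max_{(\log t_i)^7\le t\le t_i}\left|\frac{e_t}{e_{t_i}}-1\right|\to0 .$$

*(d) All but finitely many stages are short or long. The number of long stages begun in the first $t$ iterations is $\log^*t+O(1)$, where the $O(1)$ term is random.* $\square$

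*Remarks.* When $\kappa_-=\kappa_+$, Eq. (2) gives the exact constant. It does not involve the momentum or the curvature.

The mechanism is as follows. A long stage at rate $\gamma$ leaves an error of about $\gamma$. By Theorem 1, about $1/\gamma$ further stages are then wasted. The next useful rate is therefore about $\rho^{1/\gamma}$, and the useful rates decrease like the reciprocal of a tower of exponentials. The error falls almost to the oracle rate $1/t$ and then stays constant for an exponentially long time. The factor $\log\log^*t$ comes from the maximum of $\log^*t$ nearly exponential waiting times.

Part (d) says that the diagnostic eventually never activates on the time scale $1/\gamma$ of the transition that it is meant to detect.

**Corollary 3.** *In the setting of Theorem 2, let $\hat\theta$ be the output when the schedule is stopped as soon as $\gamma\le\gamma_{\min}$. Almost surely on the event of no stall,*

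$$\limsup_{\gamma_{\min}\to0}\ \frac{\|\nabla f(\hat\theta)\|^2\log(1/\gamma_{\min})}{\log\log^*(1/\gamma_{\min})}$$

*equals the upper limit in Eq. (2), and $\sum_t e_t/t=\infty$. In particular, if that event has positive probability, then $\mathbb E[e_t]$ is not $O((\log t)^{-1-\delta})$ for any $\delta>0$.* $\square$

*Remarks.* The envelope of the output error is thus essentially $1/\log(1/\gamma_{\min})$, where $\gamma_{\min}$ was intended. A fixed burn-in or checking period affects only the constant. These are asymptotic statements, and they do not conflict with good performance over the few reductions in the experiments of [1].

## V. Effect of high momentum

For $\beta>1/2$ the statistic has positive drift in the stationary phase. One might expect that, among infinitely many stages, one must stall. This is false.

**Theorem 4.** *Let $\beta>1/2$ and $\theta_{\rm init}\neq\theta_\star$. Then*

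$$\lim_{\gamma_{\rm init}\to0}\mathbb P(\text{the schedule never stalls})=\exp\left(-(2\beta-1)\,\frac{\operatorname{tr}(\nabla^2f(\theta_\star)\Sigma)}{\operatorname{tr}(\Sigma^2)}\,\big(f(\theta_{\rm init})-f(\theta_\star)\big)\right).\qquad\square$$

*Remarks.* During a long stage the statistic first climbs to a height proportional to the initial excess loss divided by $\gamma$. Its later drift is of order $\gamma$, so it still has a chance of returning to zero. Almost all of the risk is in the first long stage, since later ones start with very little excess loss.

Lowering the momentum below $1/2$ removes this risk entirely. It leaves the envelope in Eq. (2) unchanged. This is consistent with the ablation in [1], where the diagnostic is reported to be ineffective at momenta $0.6$ and $0.8$.

## VI. Conclusion

With low final momentum, the automatic learning rate built on Pflug's diagnostic is consistent despite its early activations. Its progress comes from $\log^*t$ rare stages, and its error envelope is logarithmic. High momentum adds an explicit probability of stalling. Our results do not cover $\beta=1/2$, unbounded gradient noise or large initial learning rates.

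## VII. Proofs for Section III

Within a stage we continue the recursion past $\tau$. Let $\mathbb E_n$ denote expectation given $\xi_1,\dots,\xi_n$, and put

$$u_n=\nabla f(\theta_n),\qquad \varepsilon_{n+1}=g_{n+1}-u_n,\qquad \Delta_n=\theta_n-\theta_{n-1},\qquad q_n=\varepsilon_n^{\star\top}\Sigma\varepsilon_n^\star .$$

The $q_n$ are i.i.d. and bounded, with mean $v$. With $\eta=\gamma/(1-\beta)$, the shifted iterate $z_n=\theta_n+\beta\Delta_n/(1-\beta)$ satisfies

$$z_{n+1}=z_n-\eta g_{n+1}\qquad(n\ge b). \tag{3}$$

The rate $\gamma$ is always assumed small enough. Terms written $O(\cdot)$ within a stage are bounded with deterministic constants.

**Lemma 5.** *There is a compact set $\mathcal K$ containing $\theta_\star$ and the initial points of all stages. In any stage started in $\mathcal K$, the iterates stay in a fixed bounded set, $\|g_n\|\le C$, and $\|\Delta_n\|+\|z_n-\theta_n\|\le C\gamma$.*

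*Proof.* Let $F_0$ be the larger of $f(\theta_{\rm init})$ and $\max\{f(\theta):\|\nabla f(\theta)\|\le\sigma+1\}$. Set $\mathcal K=\{f\le F_0+1\}$.

While the iterates remain in $\{f\le F_0+2\}$, the bounds on $g_n$, $\Delta_n$ and $z_n-\theta_n$ follow from Eq. (1). By Eq. (3),

$$f(z_{n+1})\le f(z_n)-\eta\|\nabla f(z_n)\|\big(\|\nabla f(z_n)\|-\sigma-C\gamma\big)+C\gamma^2 .$$

Thus $f(z_{n+1})\le f(z_n)$ if $\|\nabla f(z_n)\|\ge\sigma+1$. Otherwise $f(z_{n+1})\le F_0+C\gamma$. The first $b$ steps move by $O(\gamma)$.

By induction, $f(\theta_n)\le\max\{f(x),F_0\}+C\gamma$ throughout the stage. Over all stages these increases sum to at most $C\gamma_{\rm init}/(1-\rho)\le1$. $\square$

In particular, $\|\theta_n-x\|\le C\gamma n$. Also $\|g_n-\varepsilon_n^\star\|\le C\|\theta_{n-1}-\theta_\star\|$. Hence

$$\|g_n-\varepsilon_n^\star\|\le C(r+\gamma n),\qquad |S_n-S_n^\star|\le Cn(r+\gamma n). \tag{4}$$

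The increments of $S$ are bounded and checks are $c$ steps apart. Therefore $S_n\ge-C$ for $b\le n\le\tau$, and $|S_\tau|\le C$ when $\tau<\infty$.

**Lemma 6.** *The times $\tau_\pm$ are almost surely finite. For every stage and every $t\ge1$,*

$$\mathbb P(\tau>t)\le C\big(t^{-1/2}+r^{1/2}+\gamma^{1/4}\big).$$

*Proof.* Both $S_n^\star$ and $(S_n^\star)^2+q_n-vn$ are martingales for $n\ge b$. Fix $R>0$ and an integer $t>b$. Let $\nu$ be the first exit time of $S^\star$ from $[-R,\sqrt t]$.

The variable $S^\star_{\nu\wedge t}$ has mean zero and lies in $[-R-C,\sqrt t+C]$. So $\mathbb E|S^\star_{\nu\wedge t}|\le C_R$ and $\mathbb E(S^\star_{\nu\wedge t})^2\le C_R\sqrt t$. The first bound shows that an upward exit by time $t$ has probability at most $C_R/\sqrt t$. The second bound and the second martingale give $\mathbb E[\nu\wedge t]\le C_R\sqrt t$. Therefore

$$\mathbb P\Big(\min_{b\le n\le t}S_n^\star\ge-R\Big)\le C_R/\sqrt t .$$

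This gives $\inf_n S_n^\star=-\infty$. Since the increments are bounded, $\tau_\pm<\infty$.

Now suppose $t\le a\min\{r^{-1},\gamma^{-1/2}\}$. Eq. (4) gives $|S_n-S^\star_n|\le1$ for $n\le t$. Thus $\tau>t$ implies $\min_{b\le n\le t}S_n^\star\ge-C$, and $\mathbb P(\tau>t)\le C/\sqrt t$. Larger values of $t$ follow by monotonicity. $\square$

We will use the corrected statistic $W_n=S_n+u_n^\top g_n$. For $n\ge b$, direct substitution gives

$$W_{n+1}-W_n=\varepsilon_{n+1}^\top(g_n+u_n)+\|u_n\|^2+(u_{n+1}-u_n)^\top g_{n+1}. \tag{5}$$

The first term is a bounded martingale difference. The last term is $O(\gamma)$.

**Proof of Theorem 1.** Put $T=\lfloor\gamma^{-1/2}\rfloor$.

*(a)* We have $\|u_i\|\ge r/2$ for $i\le ar/\gamma$. Suppose $\gamma^{-1/2}<n\le\gamma^{-3/2}$. Since the stage is cold,

$$r^2n\ge n^{4/5},\qquad r^3/\gamma\ge n^{17/30},\qquad \gamma n\le n^{1/3}.$$

By Eq. (5), $S_n\ge M_n+an^{17/30}$, where $M$ is a centered martingale with bounded increments. Azuma's inequality gives $\mathbb P(S_n<0)\le\exp(-an^{2/15})$. Summing over these $n$ proves (a).

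*(b)* Let

$$X_i=\nabla\ell(x,\xi_{b+i})^\top\nabla\ell(x,\xi_{b+i-1})-r^2/2 .$$

This is a bounded stationary sequence with mean $r^2/2$. Up to time $T$, the actual gradient products differ from these frozen products by at most $C\gamma^{1/2}\le r^2/2$. So $\tau>T$ whenever the first $T$ partial sums of $X$ are positive.

Let $I_m=\min_{1\le n\le m}\sum_{i\le n}X_i$, and let $I'_m$ be the same quantity for the shifted sequence $X_2,X_3,\dots$. Then $I_m=X_1+\min(0,I'_{m-1})$, so

$$\max(0,I_m)=X_1+\min(0,I'_{m-1})-\min(0,I_m).$$

Stationarity and $I_m\le I_{m-1}$ give $\mathbb E\max(0,I_m)\ge r^2/2$. Since $I_m\le X_1\le C$, we obtain $\mathbb P(I_T>0)\ge ar^2$.

*(c)* For $n\le T$ we have $\|\theta_n-x\|\le C\gamma^{1/2}\le Cr^{10}$. The increment in Eq. (5) therefore has conditional mean $r^2+O(r^{10})$ and conditional second moment $q_n+O(r)$. Define

$$\lambda_\pm=(1\pm\sqrt r)\frac{2r^2}{v},\qquad F_n^\pm=\exp\Big(-\lambda_\pm W_n+\tfrac12\lambda_\pm^2q_n\Big).$$

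In the Taylor expansion the terms in $q_n$ cancel, and we get

$$\frac{\mathbb E_nF^\pm_{n+1}}{F_n^\pm}=1-\lambda_\pm r^2+\tfrac12\lambda_\pm^2v+O(r^5)=1\pm\sqrt r\,\lambda_\pm r^2+O(r^5).$$

For small $r$, it follows that $F^+$ is a submartingale and $F^-$ is a supermartingale up to time $T$.

We have $F_b^\pm=1+O(r^3)$. On $\{\tau\le T\}$ we have $F^\pm_\tau=1+\lambda_\pm|S_\tau|+O(r^3)$. On $\{\tau>T\}$ we have $F_T^\pm\le C$. Moreover, Azuma's inequality gives $W_T\ge r^2T/2$ outside an event of probability $e^{-ar^4T}$. Since $r^4T\ge r^{-6}/2$, we get $\mathbb E[F_T^\pm;\tau>T]=O(r^3)$. Hence

$$\mathbb E F^\pm_{\tau\wedge T}=1-\pi+\lambda_\pm\mathbb E[|S_\tau|;\tau\le T]+O(r^3).$$

Optional stopping for the two signs yields

$$\pi=\frac{2r^2}{v}\Big(\mathbb E[|S_\tau|;\tau\le T]+O(\sqrt r)\Big).$$

Take any sequence of cold stages with $r\to0$, driven by the same samples. By Eq. (4), almost surely we eventually have $\tau_-\le\tau\le\tau_+\le T$ and $S_\tau^\star\le0$, and also $S_\tau-S^\star_\tau\to0$.

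Either $\tau=\tau_+$, or $S^\star_\tau=S^\star_{\tau_-}=0$. Also, $S^\star_{\tau_-}$ equals either $0$ or $S^\star_{\tau_+}$. In all cases $|S^\star_{\tau_-}|\le|S^\star_\tau|\le|S^\star_{\tau_+}|$. Bounded convergence proves (c). $\square$

## VIII. Proofs for Section IV

We first control the error and the duration of a long stage.

**Lemma 7.** *With probability at least $1-\gamma$, for all $n\le\gamma^{-3}$,*

$$\|u_n\|^2\le e^{-\mu\gamma n}r^2+C\gamma\log(1/\gamma).$$

*Proof.* Let $V=\|\nabla f\|^2$ and $V_n=V(z_n)$. The gradient of $V$ is Lipschitz on bounded sets. It satisfies $\nabla V^\top\nabla f\ge2\mu V$ and $\|\nabla V\|^2\le4L^2V$. By Eq. (3),

$$V_{n+1}\le(1-2\mu\eta)V_n-\eta\nabla V(z_n)^\top\varepsilon_{n+1}+C\gamma^2 .$$

Take $s=\mu(1-\beta)/(2L^2\sigma^2\gamma)$. Hoeffding's lemma gives

$$\mathbb E_ne^{sV_{n+1}}\le\exp\big(s(1-\mu\gamma)V_n+C\gamma\big).$$

By Jensen's inequality, $\varphi_n=\log\mathbb Ee^{sV_n}$ satisfies $\varphi_{n+1}\le(1-\mu\gamma)\varphi_n+C\gamma$. Since $V_b=r^2+O(\gamma)$, we obtain $\varphi_n\le se^{-\mu\gamma n}r^2+C$.

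Markov's inequality now gives $V_n\le e^{-\mu\gamma n}r^2+5s^{-1}\log(1/\gamma)$ outside an event of probability $C\gamma^5$. Take a union bound and use $\|u_n\|^2=V_n+O(\gamma)$. The case $n<b$ is immediate. $\square$

Define

$$d=\frac{(2\beta-1)h}{2(1-\beta)},\qquad \Phi_n=\frac{f(z_n)-f(\theta_\star)}{\eta},\qquad Y_n^\pm=W_n+(1\pm\gamma^{1/3})\Phi_n .$$

**Lemma 8.** *For $n\ge b$,*

$$Y^\pm_{n+1}-Y^\pm_n=\varepsilon_{n+1}^\top g_n+O(\gamma^{1/3}), \tag{6}$$

$$\pm\big(\mathbb E_n[Y^\pm_{n+1}-Y^\pm_n]-\gamma d\big)\le-\tfrac12\gamma^{1/3}\|u_n\|^2+C\gamma^{4/3}. \tag{7}$$

*If $\beta\ne1/2$, then with probability at least $1-\gamma$,*

$$\operatorname{sign}(d)\,S_n\ge\gamma|d|n/4\quad\text{for all }n\ge\gamma^{-3}/2. \tag{8}$$

*On this event, $\tau\le\gamma^{-3}$ or $\tau=\infty$. If $\beta<1/2$, then $\tau<\infty$ almost surely.*

*Proof.* Taylor expansion and Eq. (3) give

$$\Phi_{n+1}-\Phi_n=-\nabla f(z_n)^\top g_{n+1}+\tfrac\eta2\,g_{n+1}^\top\nabla^2f(z_n)g_{n+1}+O(\gamma^2).$$

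The last term in Eq. (5) equals

$$(\beta\Delta_n-\gamma g_{n+1})^\top\nabla^2f(\theta_n)g_{n+1}+O(\gamma^2).$$

Adding the increments proves Eq. (6). Since $\|\theta_n-\theta_\star\|\le\|u_n\|/\mu$, the conditional means are

$$\mathbb E_n[\Phi_{n+1}-\Phi_n]=-\|u_n\|^2+\eta h/2+O(\gamma\|u_n\|+\gamma^2),$$

$$\mathbb E_n[W_{n+1}-W_n]=\|u_n\|^2-\gamma h+O(\gamma\|u_n\|+\gamma^2).$$

Now $\eta h/2-\gamma h=\gamma d$, and $\gamma\|u_n\|\le\gamma^{1/2}\|u_n\|^2+\gamma^{3/2}$. This proves Eq. (7).

If $d<0$, then $Y^+$ has drift at most $\gamma d/2$. If $d>0$, then $Y^-$ has drift at least $\gamma d/2$. Both processes have bounded increments, and $|Y_b^\pm|+|Y^\pm_n-S_n|\le C/\gamma$.

By Azuma's inequality, the inequality in Eq. (8) fails at a given $n\ge\gamma^{-3}/2$ with probability at most $e^{-a\gamma^2n}$. These probabilities sum to at most $\gamma$. For $d<0$, the Borel–Cantelli lemma also gives $S_n\to-\infty$. $\square$

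The next two lemmas show that the schedule soon becomes cold again after a long stage. This needs proof because, with discrete noise, a stage might end exactly at $\theta_\star$.

**Lemma 9.** *For every $R$ there are $T_R<\infty$ and $\alpha_R>0$ such that, whenever $r$ and $\gamma$ are small enough,*

$$\mathbb P\big(\tau\le T_R,\ \|\theta_\tau-x\|\ge R\gamma\big)\ge\alpha_R .$$

*Proof.* Choose $y\ne0$ in the support of $\varepsilon_1^\star$. The noise is centered, so its support also contains a point $y'$ with $y^\top y'=-\omega\|y\|^2$ for some $\omega>0$.

For a large integer $m$, consider the pattern consisting of $m$ copies of $y$, followed by $y',y,y',y,\dots$. Put $T_R=\lceil m(2+1/\omega)\rceil$. With positive probability, each $\varepsilon_i^\star$ with $i\le T_R$ is within $1/(2m)$ of this pattern. For small $r$ and $\gamma$, Eq. (4) then puts each $g_i$ within $1/m$ of it.

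On this event, $S_n$ increases up to time $m$. For $m\le n\le T_R$,

$$S_n=\|y\|^2\big(m-\omega(n-m)\big)+O(1),$$

where the error is bounded independently of $m$. Hence $\tau=m(1+1/\omega)+O(1)\le T_R$. Eq. (3) gives

$$y^\top(x-\theta_\tau)=\eta\sum_{i\le\tau}y^\top g_i+O(\gamma)=\tfrac12\eta m\|y\|^2(1+1/\omega)+O(\gamma).$$

It remains to take $m$ large enough. $\square$

We now index the stages by $k\ge k_0$, with $k_0$ chosen so that their rates satisfy $\rho^{k+1}<\gamma_k\le\rho^k$. Thus a small $\gamma_{\rm init}$ means a large $k_0$.

Stage $k$ has initial point $x_k$, initial gradient norm $r_k$ and duration $\tau_k$. Let $\mathcal G_k$ be the history before it. Give each stage its own sample sequence, and put $x_{k+1}=\theta_\star$ if $\tau_k=\infty$. This defines all stages and changes nothing on the event of no stall.

**Lemma 10.** *There is an integer $D\ge2$ with the following property for all large $k$. If stage $k$ is not very cold, then with conditional probability at least $1-k^{-2}$,*

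$$\tau_j\le\gamma_k^{-1/4}\ \text{ for }k\le j<k^D,\qquad\text{and stage }k^D\text{ is very cold.}$$

*Proof.* Let $K=k^D$, and let $Q$ be the event that the stated bounds on $\tau_j$ hold. While they hold, the total displacement is at most $C\gamma_k^{3/4}$, so $r_j\le3\gamma_k^{1/20}$. Lemma 6 gives $\mathbb P(Q^c\mid\mathcal G_k)\le CK\gamma_k^{1/40}$.

We claim that there is $\alpha>0$, independent of $D$, with the following property for large $k$. If $k\le j\le K/21$ and $r_j\le3\gamma_k^{1/20}$, then

$$\mathbb P\big(\|x_{21j}-\theta_\star\|\ge\gamma_j\mid\mathcal G_j\big)\ge\alpha. \tag{9}$$

To prove this, consider the bounds $\tau_{j+i}\le t_0\rho^{-i/2}$ for $0\le i<20j$. While they hold, the displacement is at most $R\gamma_j$, where $R$ depends on $t_0$ but not on $j$. The gradient norms then stay below $4\gamma_k^{1/20}$. By Lemma 6, one of these bounds fails with conditional probability at most

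$$C\sum_{i\ge0}t_0^{-1/2}\rho^{i/4}+CK\gamma_k^{1/40}.$$

Fix $t_0$ so that this is at most $1/2$ for large $k$. If $\|x_j-\theta_\star\|\ge(R+1)\gamma_j$, Eq. (9) follows.

Otherwise, apply Lemma 9 to stage $j$, with $2R+2$ in place of $R$. With probability bounded below, this gives $(R+1)\gamma_j\le\|x_{j+1}-\theta_\star\|\le C\gamma_j$. Now apply the preceding bounds for $i\ge1$. This proves Eq. (9).

Use Eq. (9) successively at $j=k,21k,21^2k,\dots$. There are $M=\lfloor(D-1)\log k/\log21\rfloor$ trials that finish by stage $K$. The conditional probability that $Q$ holds and all trials fail is at most $(1-\alpha)^M$. For a large enough fixed $D$, this is at most $k^{-3}$.

Suppose that $Q$ holds and the trial at $j$ succeeds. The displacement from stage $21j$ to stage $K$ is at most $C\gamma_{21j}^{3/4}$. Therefore

$$r_K\ge\mu\gamma_j/2\ge2\gamma_{21j}^{1/20}\ge2\gamma_K^{1/20}.\qquad\square$$

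From now on, $\beta\neq1/2$. Call an index $k$ *bad* if any of the following occurs:

- The bound in Lemma 7 or Eq. (8) fails in stage $k$.
- Stage $k$ is cold but is neither short nor long.
- Stage $k$ is not very cold, and the conclusion of Lemma 10 fails.

The expected number of bad indices is at most $C/k_0$. In particular, there are almost surely finitely many. If stage $k$ is long and $k$ is not bad, Lemmas 7 and 8 give

$$r_{k+1}^2\le Ck\gamma_k. \tag{10}$$

We divide the stages into cycles. Put $A_0=k_0$. If stage $A_i$ is very cold, let $B_i$ be the first index $j\ge A_i$ whose stage is not short. Otherwise put $B_i=A_i-1$. Finally, set

$$A_{i+1}=(B_i+1)^D,\qquad s_i=r_{A_i}^2,\qquad Z_i=s_i(B_i-A_i).$$

The $A_i$ are stopping times for $(\mathcal G_k)$. The variable $Z_i$ is $\mathcal G_{A_{i+1}}$-measurable, and $B_{i-1}\ge i$.

Suppose stage $A_i$ is very cold. The short stages that follow move the iterate by at most $C\gamma_{A_i}^{1/2}$ in total. Hence all stages $A_i\le j\le B_i$ are cold, and

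$$r_j=\sqrt{s_i}\,\big(1+O(\gamma_{A_i}^{2/5})\big). \tag{11}$$

By Theorem 1(b), each of them is not short with conditional probability at least $as_i$. So $B_i$ is almost surely finite.

**Lemma 11.** *Put $\Lambda=\log(1/\rho)$. Almost surely, for all large $i$, stage $A_i$ is very cold, stage $B_i$ is long, and all stages strictly between $B_i$ and $B_{i+1}$ are short. Moreover,*

$$\gamma_{A_i}^{1/10}\le s_i\le CB_{i-1}\gamma_{B_{i-1}},\qquad e^{\Lambda B_{i-1}/2}\le B_i\le e^{B_{i-1}^{D+1}}, \tag{12}$$

$$\frac1{\kappa_+}\le\limsup_{i\to\infty}\frac{s_iB_i}{\log i}\le\frac1{\kappa_-},\qquad \log^*B_i=i+O(1). \tag{13}$$

*Proof.* Work beyond the last bad index. If stage $A_i$ is not very cold, Lemma 10 shows that stage $A_{i+1}$ is.

If stage $A_i$ is very cold, then stage $B_i$ is cold and not short, so it is long. By Eq. (10), stage $B_i+1$ is not very cold. Lemma 10 again shows that stage $A_{i+1}$ is very cold. It also shows that the intervening stages are short and move the iterate by $O(\gamma_{B_i}^{3/4})$ in total. This proves the first assertion and the bounds on $s_i$. In particular, $\sum_i s_i<\infty$ and $s_iA_i\to0$.

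Fix $0<\delta<\kappa_-$. When stage $A_i$ is very cold and $s_i$ is small enough, Theorem 1(c) and Eq. (11) give, for all integers $m\ge0$,

$$\big(1-(\kappa_++\delta)s_i\big)^m\le\mathbb P(B_i-A_i\ge m\mid\mathcal G_{A_i})\le\big(1-(\kappa_--\delta)s_i\big)^m .$$

For fixed $y>0$ and all large $i$, it follows that

$$\tfrac12\,i^{-y(\kappa_++2\delta)}\le\mathbb P(Z_i\ge y\log i\mid\mathcal G_{A_i})\le i^{-y(\kappa_--\delta)},$$

$$\mathbb P(Z_i<i^{-2}\mid\mathcal G_{A_i})\le C(i^{-2}+s_i).$$

We use Lévy's conditional Borel–Cantelli lemma [14, Section 12.15]. For a filtration $(\mathcal H_i)$ and events $E_i\in\mathcal H_{i+1}$, it states that, almost surely, infinitely many $E_i$ occur if and only if $\sum_i\mathbb P(E_i\mid\mathcal H_i)=\infty$.

It follows that $\limsup Z_i/\log i$ lies in $[1/\kappa_+,1/\kappa_-]$, and that $Z_i\ge i^{-2}$ eventually. Since $s_iB_i=Z_i+o(1)$, the first part of Eq. (13) holds. Substituting the bounds on $Z_i$ and $s_i$ into $B_i=A_i+Z_i/s_i$ completes Eq. (12).

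For large $i$, the sequence $y_i=\Lambda B_i/4$ satisfies $y_i\ge e^{y_{i-1}}$, while $y_i'=B_i^{D+2}$ satisfies $y'_i\le e^{y'_{i-1}}$. Both have iterated logarithm $\log^*B_i+O(1)$. This proves the second part of Eq. (13). $\square$

**Proof of Theorem 2.** For $\beta<1/2$, Lemma 8 shows that there is almost surely no stall. Work on the event of no stall and take $i$ large.

Let $N_k$ be the number of iterations before stage $k$, and write $\bar\gamma_i=\gamma_{B_i}$. Eventually $\tau_k\le\gamma_k^{-3}$. Lemmas 10 and 11 therefore give

$$N_{A_i}\le C\bar\gamma_{i-1}^{-3}\le CB_i^6,\qquad N_{B_i}\le C\bar\gamma_i^{-1/2}. \tag{14}$$

Define two times inside the long stage $B_i$:

$$t_i=N_{B_i}+\lfloor s_i/\bar\gamma_i\rfloor,\qquad t_i'=N_{B_i}+\left\lceil\frac{\log(1/\bar\gamma_i)}{\mu\bar\gamma_i}\right\rceil .$$

By Eq. (12), $\log(1/s_i)\le CA_i=o(B_i)$. Hence

$$\log t_i\sim\log t'_i\sim\Lambda B_i. \tag{15}$$

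By Eq. (13), we also have $\log^*t=i+O(1)$ uniformly for $N_{B_{i-1}}\le t\le t'_i$. Together with Lemma 11, this proves (d).

Between times $N_{A_i}$ and $t_i$, the iterate moves by at most $C\gamma_{A_i}^{1/2}+Cs_i=o(\sqrt{s_i})$. Thus, uniformly on this interval,

$$e_t=(1+o(1))s_i. \tag{16}$$

Lemma 7 extends the upper bound $e_t\le(1+o(1))s_i$ up to time $t'_i$. Consequently,

$$\max_{N_{A_i}\le t\le t_i'}e_t\log t=(1+o(1))\Lambda s_iB_i,$$

and the value at $t=t_i$ has the same asymptotics.

On the remaining interval $t'_{i-1}\le t\le N_{A_i}$, Lemmas 7 and 10 give $e_t\le CB_{i-1}\bar\gamma_{i-1}$. Eq. (14) gives $\log t\le CB_{i-1}$. So $e_t\log t\to0$ uniformly on these intervals. We conclude that

$$\limsup_{t\to\infty}\frac{e_t\log t}{\log\log^*t}=\Lambda\limsup_{i\to\infty}\frac{s_iB_i}{\log i}.$$

Eq. (13) now proves (a).

Eqs. (14) and (15) give $N_{A_i}\le(\log t_i)^7$, so Eq. (16) proves (c).

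Finally, Lemma 7 gives $e_{t'_i}\le C\bar\gamma_i\log(1/\bar\gamma_i)$, and $t'_i$ is of order $\bar\gamma_i^{-1}\log(1/\bar\gamma_i)$. This proves (b). $\square$

**Proof of Corollary 3.** The output is $x_k$, where $k$ is the first index with $\gamma_k\le\gamma_{\min}$. Thus $\log(1/\gamma_{\min})\sim\Lambda k$.

For $B_{i-1}<k<A_i$ we have $kr_k^2\le CA_iB_{i-1}\bar\gamma_{i-1}\to0$. For $A_i\le k\le B_i$, Eq. (11) shows that the maximum of $kr_k^2$ is $(1+o(1))s_iB_i$. In both ranges $\log^*k=i+O(1)$. This proves the first assertion.

By Theorem 2(c), the sum of $e_t/t$ over $(\log t_i)^7\le t\le t_i$ is asymptotic to $e_{t_i}\log t_i$. This sequence is unbounded, so $\sum_te_t/t=\infty$. A bound $\mathbb E[e_t]=O((\log t)^{-1-\delta})$ would make this sum integrable. $\square$

## IX. Proofs for Section V

Let $\beta>1/2$, and put $\vartheta=(2\beta-1)h/v=2d(1-\beta)/v$.

**Lemma 12.** *For a cold stage,*

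$$\mathbb P\big(\tau<\infty\mid\tau>\gamma^{-1/2}\big)=e^{-\vartheta(f(x)-f(\theta_\star))}+O(\gamma^{1/4}).$$

*Proof.* Now define

$$\lambda_\pm=(1\pm\gamma^{1/4})\frac{2\gamma d}{v},\qquad F_n^\pm=\exp\Big(-\lambda_\pm Y_n^\pm+\tfrac12\lambda_\pm^2q_n\Big).$$

Let $m_n^\pm=\mathbb E_n[Y^\pm_{n+1}-Y^\pm_n]$. By Eq. (6), the conditional second moment of the increment is $q_n+O(\|u_n\|+\gamma^{1/3})$. Taylor expansion gives

$$\frac{\mathbb E_nF_{n+1}^\pm}{F_n^\pm}=1\pm\gamma^{5/4}d\lambda_\pm-\lambda_\pm(m_n^\pm-\gamma d)+O\big(\gamma^2\|u_n\|+\gamma^{7/3}\big).$$

The second term has magnitude of order $\gamma^{9/4}$. By Eq. (7), the third term, multiplied by the sign $\pm$, is at least $a\gamma^{4/3}\|u_n\|^2-C\gamma^{7/3}$. Also $\gamma^2\|u_n\|\le\gamma^{3/2}\|u_n\|^2+\gamma^{5/2}$. Hence $F^+$ is a submartingale and $F^-$ is a supermartingale.

Put $T=\lfloor\gamma^{-1/2}\rfloor$ and $T'=\lfloor\gamma^{-3}\rfloor$. Since $W_T=O(T)$ and $z_T=x+O(\gamma^{1/2})$,

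$$F_T^\pm=e^{-\vartheta(f(x)-f(\theta_\star))}+O(\gamma^{1/4}).$$

We always have $F^\pm_{\tau\wedge T'}\le C$, because $S_{\tau\wedge T'}\ge-C$ and $\Phi\ge0$. Apply Theorem 1(a) and Lemmas 7 and 8. Outside an event of probability $O(\gamma)$, there are only two cases when $\tau>T$.

- If $\gamma^{-3/2}<\tau\le T'$, then $W_\tau=O(1)$ and $f(z_\tau)-f(\theta_\star)=O(\gamma\log(1/\gamma))$. Thus $F_\tau^\pm=1+O(\gamma\log(1/\gamma))$.
- If $\tau=\infty$, then $S_{T'}\ge a\gamma^{-2}$. Thus $F^\pm_{T'}\le Ce^{-a/\gamma}$.

Theorem 1(b) gives $\mathbb P(\tau>T)\ge a\gamma^{1/10}$. For both signs, therefore,

$$\mathbb E[F^\pm_{\tau\wedge T'}\mid\tau>T]=\mathbb P(\tau<\infty\mid\tau>T)+O(\gamma^{1/4}).$$

Optional stopping between $T$ and $\tau\wedge T'$, on the event $\{\tau>T\}$, gives the lower bound from $F^+$ and the upper bound from $F^-$. $\square$

**Proof of Theorem 4.** As $\gamma_{\rm init}\to0$, we have $k_0\to\infty$. The probability that any index is bad is at most $C/k_0$, which tends to zero.

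Stage $A_0$ is very cold because $\theta_{\rm init}\ne\theta_\star$. Also $x_{B_0}=\theta_{\rm init}+O(\gamma_{\rm init}^{1/2})$. Given $B_0=j$ and the history before stage $j$, that stage is conditioned exactly on not being short. Lemma 12 therefore gives

$$\mathbb P(\tau_{B_0}<\infty)\to e^{-\vartheta(f(\theta_{\rm init})-f(\theta_\star))}.$$

If no index is bad, the structure established in Lemma 11 holds from the first cycle. Only the stages $B_i$ can then stall. For each $i\ge1$, stage $A_i$ is very cold and

$$s_i\le CB_{i-1}\gamma_{B_{i-1}}\le\rho^{(k_0+i)/4}.$$

The event that stage $A_i$ is very cold and $s_i\le\rho^{(k_0+i)/4}$ belongs to $\mathcal G_{A_i}$. On it, Lemma 12 and Eq. (11) bound the conditional probability that stage $B_i$ stalls by

$$C\big(s_i+\gamma_{A_i}^{1/4}\big)\le C\rho^{(k_0+i)/4}.$$

The sum of these bounds over $i\ge1$ tends to zero with $\gamma_{\rm init}$. The probability of no stall therefore has the same limit as $\mathbb P(\tau_{B_0}<\infty)$. $\square$
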